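# Restarting on the KKT Error Can Cancel the Acceleration of Primal-Dual Hybrid Gradient for Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We answer a question raised by the design of the GPU solver cuPDLP.jl: *Is the KKT error as good a restart metric as the normalized duality gap?* It is not. We construct linear programs with condition number $\kappa$ on which the solver's restart rule, run with a constant step-size, needs $\Omega(\kappa^2\log(1/\epsilon))$ iterations. The same rule driven by the normalized duality gap needs $O(\kappa\log(1/\epsilon))$. The loss also occurs on an open class of linear programs that includes discounted Markov decision processes. There, restarting on sufficient decay of the KKT error costs $\Theta(\kappa^2/\log\kappa)$ iterations per digit in every run that excites the slowest mode.

## 1 Introduction

Restarts are what allow primal-dual hybrid gradient (PDHG) to solve linear programming (LP) problems to high accuracy. For a suitable condition number $\kappa$, plain PDHG can need $\Omega(\kappa^2\log(1/\epsilon))$ iterations. Restarting from the running average lowers this to the optimal $O(\kappa\log(1/\epsilon))$ [1]. The solver PDLP [2] decides when to restart by monitoring the normalized duality gap.

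That metric requires a trust-region computation, which is awkward on a GPU. In cuPDLP.jl, Lu and Yang [3] therefore replace it with the KKT error, and this is their main algorithmic change. They support it with an upper bound of the same order as the bound in [1]. Both bounds depend on a Hoffman constant and on the norm of the iterates, and may be far from tight. So their agreement does not settle the question:

<p align="center"><i>Is the KKT error as good a restart metric as the normalized duality gap?</i></p>

We show that the change of metric can forfeit the entire gain from restarting.

- **Worst case (Theorem 1).** On an LP with $O(\log\kappa)$ variables and data of magnitude $\kappa^{O(1)}$, the full restart rule of [3] never selects the average and reproduces plain PDHG. With the normalized duality gap, the same rule is faster by a factor of order $\kappa$. Such LPs exist for every frequency of restart checks.
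- **An open class (Theorem 2).** Suppose the optimal basis has one small singular value, with a positive singular vector, and the right-hand side is not small. Then the loss occurs in every run that excites the slowest mode. Table 1 gives the rates.
- **The algorithm analyzed in [3] (Proposition 3).** That algorithm uses only the positive part of the duality gap. It also loses the acceleration, on an LP with two variables.

| Restart metric | Sufficient decay only | Full rule |
|---|---|---|
| Normalized duality gap | $O(\kappa)$ | $O(\kappa)$ |
| KKT error | $\Theta(\kappa^2/\log\kappa)$ | $(2+o(1))\kappa^2$ |

*Table 1: Iterations per unit of $\ln(1/\epsilon)$ under the hypotheses of Theorem 2. Without restarts the cost is $(2+o(1))\kappa^2$.*

The cause is a selection effect. Near the solution, the duality gap oscillates like a damped sine wave. Restarts are drawn to its zeros, where the KKT error greatly understates the distance to the solution. A zero of the gap is a turning point of its partial sums, and a damped oscillation never returns to a turning point. The running average therefore cannot improve on such a restart point until the damping has acted, which takes order $\kappa^2$ iterations.

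As in the theory of [1, 3], we keep the step-size and primal weight constant. We make no claim about the solver's adaptive choice of these parameters or about its benchmark performance.

### 1.1 Related literature

**Restarted PDHG.** Applegate, Hinder, Lu and Lubin [1] introduced the normalized duality gap and proved the separation between restarted and plain PDHG. The three restart criteria used below come from PDLP [2]. Sharper analyses [4, 5] also use the normalized duality gap. In particular, Xiong [5] obtains a local cost of $O(\|A\|\|B^{-1}\|)$ per digit, where $B$ is the optimal basis matrix. Our upper bounds for that metric are adaptations of these results. Our lower bounds show that Xiong's guarantee fails for the KKT error.

**Restart metrics.** The KKT restart of [3] was adopted in cuPDLP-C [6]. Other analyses use the distance traveled [7], the smoothed gap [8], or the fixed-point residual of a Halpern iteration [9]. We know of no earlier lower bound separating the KKT error from the normalized duality gap.

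**Oscillations.** The eigenvalue analysis of PDHG on bilinear problems is standard [1]. Liu and Lu [10] describe the spiral of PDHG on a fixed basis and note the damped oscillation of the gap. The idea of studying an adaptive restart through the slowest mode appears in O'Donoghue and Candès [11], where it explains why restarting works.

## 2 Restarted PDHG

Section 2.1 defines the restart schemes, and Section 2.2 describes PDHG on a fixed basis. We consider
$$\min\ c^\top x\quad\text{s.t.}\quad Ax=b,\quad x\in X=\{l\le x\le u\},$$
with Lagrangian $\mathcal L(x,y)=c^\top x-y^\top Ax+b^\top y$. All our instances have a unique primal-dual solution $z^*=(x^*,y^*)$.

We take primal weight one and step-size $s\le 1/(2\|A\|)$. Replacing $(A,b,c)$ by $s(A,b,c)$ and the step-size by one changes neither the iterates nor the restart decisions. We thus assume $\|A\|\le1/2$, and a PDHG step is
$$x^+=\operatorname{proj}_X(x-c+A^\top y),\qquad y^+=y+b-A(2x^+-x).$$
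The norm $\|z\|_P=(\|x\|^2+2y^\top Ax+\|y\|^2)^{1/2}$ is within a factor $\sqrt2$ of the Euclidean norm.

### 2.1 Restart schemes

Let $\hat c$ be the projection of $c-A^\top y$ onto the set of vectors for which $\min_{x'\in X}\hat c^\top x'$ is finite. The KKT error of [3, Section 3.4] is $\mathrm{KKT}=\sqrt{\mathrm{res}^2+\mathrm{gap}^2}$, where
$$\mathrm{res}(z)=\|(Ax-b,\ c-A^\top y-\hat c)\|,\qquad \mathrm{gap}(z)=c^\top x-b^\top y-\min_{x'\in X}\hat c^\top x'.$$
The normalized duality gap is
$$\mathrm{NDG}_r(z)=\frac1r\max\{\mathcal L(x,y')-\mathcal L(x',y):\ x'\in X,\ \|z'-z\|_P\le r\}.$$
Here $r$ is the $P$-distance from $z$ to the start of the epoch that produced it, and $r=0$ is understood as a limit.

An *epoch* is the stretch between two restarts. Write $t$ for its iteration counter, $k$ for the total counter, $\bar z^t$ for the average of its first $t$ iterates, and $\mu$ for the metric at its starting point. Either metric can drive the following schemes.

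**Basic scheme.** Fix $\beta\in(0,1/2]$. Restart at $\bar z^t$ as soon as its metric is at most $\beta\mu$.

**Full scheme** [3, Section 3.4]. Every $K$ iterations, take as candidate whichever of the current iterate and $\bar z^t$ has the smaller metric. Restart at the candidate if one of the following holds:

- (a) its metric is at most $0.2\mu$;
- (b) its metric is at most $0.8\mu$ and exceeds that of the previous candidate;
- (c) $t\ge0.36k$.

With NDG, the first epoch ends at the first check.

Let $T(\epsilon)$ be the first iteration at which the current iterate or the average is within $\epsilon\|z^0-z^*\|$ of $z^*$. Bounds on the *cost* of a run refer to both the lower and the upper limit of $T(\epsilon)/\ln(1/\epsilon)$ as $\epsilon\to0$.

**Proposition 1** ([1, Sections 2 and 3]). *PDHG steps do not increase $\|z-z^*\|_P$. An epoch starting at $z^0$ satisfies, for every $z=(x,y)$ with $x\in X$,*
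$$\mathcal L(\bar x^t,y)-\mathcal L(x,\bar y^t)\le\frac{\|z-z^0\|_P^2}{2t},\qquad \mathrm{NDG}(\bar z^t)\le\frac{4\|z^0-z^*\|_P}{t}.$$
*For an LP in standard form and bounded ranges of $z$ and $r$, there is $\alpha>0$ with $\mathrm{NDG}_r(z)\ge\alpha\|z-z^*\|_P$.*

**Proposition 2.** *Run either scheme with NDG. If $\mu\ge\alpha\|z-z^*\|_P$ at every restart point $z$, where $\alpha\le1$, then*
$$T(\epsilon)=O\big((K+1/\alpha)\log(2/(\alpha\epsilon))\big).$$
*If the inequality holds from some restart on, the cost is $O(K+1/\alpha)$.*

*Proof.* By Proposition 1, an epoch starting at such a point has length at most $t_*=K+4/(\alpha\beta)$, with $\beta=0.2$ for the full scheme. Hence (c) can end such an epoch only while $k\le t_*/0.36$. At every restart, $\mu\le4\|z^0-z^*\|_P$. Once (c) has ceased, each epoch multiplies $\mu$ by at most $0.8$. ∎

### 2.2 PDHG on a fixed basis

Suppose the variables of a nonsingular block $B$ of $A$ are unaffected by the projection, and the other variables in the constraints stay at their optimal values. Let $Bv=\sigma\tilde v$ be a singular pair, and put
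$$\sigma=\sin\theta,\qquad\rho=\cos\theta,\qquad\xi=v^\top(x_B-x_B^*),\qquad\eta=\tilde v^\top(y-y^*).$$
One step gives $\xi^+=\xi+\sigma\eta$ and $\eta^+=(1-2\sigma^2)\eta-\sigma\xi$. The *mode* $\zeta=\xi-ie^{i\theta}\eta$ therefore satisfies
$$\zeta^+=\lambda\zeta,\qquad\lambda=\rho e^{i\theta},\qquad|\zeta|^2=\xi^2+2\sigma\xi\eta+\eta^2.$$
Averaging $t$ iterates multiplies it by
$$a_t=\frac1t\sum_{j=1}^t\lambda^j=\frac{i\cot\theta}{t}(1-\lambda^t).$$
In particular, $|a_t-a_{t-1}|\le2/t$ and
$$\frac{2\cot\theta}t\ge|a_t|\ge\operatorname{Im}a_t\ge\frac{\cot\theta}{t}(1-\rho^t)\ge\rho^t\tan\frac\theta2.\tag{1}$$
For an initial phase $\psi$,
$$a_te^{i\psi}=\frac{\cot\theta}{t}\big(\rho^t\sin(\psi+t\theta)-\sin\psi+iD_t\big),\qquad D_t=\cos\psi-\rho^t\cos(\psi+t\theta).\tag{2}$$

**Lemma 1.** *Fix $\delta>0$ and $C_0\ge1$, and let $\theta$ be small.*

*(i) If $t\theta\le2\pi-\delta$, then $\arg a_t=(t+1)\theta/2+O(t\theta^2)$ and $|a_t|\ge e^{-O(t\theta)}$. If $t\theta\le3\pi/2$, then $|a_t|\ge1/4$.*

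*(ii) If $|\psi|\le C_0\theta$ and $t>t_0:=101C_0^2$, then $D_t\ge0.99(1-\rho^t)$ and $\sin\arg(a_te^{i\psi})\ge3C_0\theta$.*

*Proof.* (i) This follows from $\rho^j=1+O(t\theta^2)$, which gives
$$a_t=e^{i(t+1)\theta/2}\,\frac{\sin(t\theta/2)}{t\sin(\theta/2)}+O(t\theta^2).$$

(ii) We have $1-\rho^t\ge50C_0^2\theta^2\ge100(1-\cos\psi)$. This gives the first claim and $D_t\ge49C_0^2\theta^2$. Next,
$$|1-\lambda^t|^2\le2|e^{i\psi}-1|^2+2|1-\lambda^te^{i\psi}|^2\le4\psi^2+4D_t\le5D_t.$$
The sine in question equals $D_t/|1-\lambda^t|\ge\sqrt{D_t/5}$. ∎

## 3 Worst-case behavior of the KKT restart

This section shows that the three criteria together need never produce a restart to the average.

**Theorem 1.** *Let $N$ be a sufficiently large multiple of $K$, and let $\kappa=1/\sin(\pi/N)$. There is an LP with $O(\log\kappa)$ variables, data of magnitude $\kappa^{O(1)}$, $\|A\|=1/2$ and $\sigma_{\min}(A)=1/\kappa$ such that the following holds for the full scheme started at the origin and every $\epsilon\le\kappa^{-2}$.*

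*(i) With the KKT error, every restart is to the current iterate, and $T(\epsilon)=\Omega(\kappa^2\log(1/\epsilon))$.*

*(ii) With NDG, $T(\epsilon)=O(\kappa\log(1/\epsilon))$.*

**Remark.** The diagonal form used below is inessential. Pad the block of free variables to a power-of-two size and conjugate it by the normalized Walsh–Hadamard matrix. Neither metric changes. All rows and nonzero columns then have the same entries up to order, so the matrix is already equilibrated.

*Proof.* **Construction.** Put
$$\nu=N^{-2},\qquad\theta_0=\frac\pi N,\qquad\theta_j=\frac{2^{j+1}\pi+\nu}{N}\quad(j\ge1),$$
with $\sigma_j,\rho_j,\lambda_j$ as in Section 2.2. Let $d_j=-N\ln\rho_j$, and let $I$ be the first index with $d_I\ge18$. Then $I=O(\log N)$ and $\theta_I=O(N^{-1/2})$. Moreover, $d_1=(16+o(1))d_0$, and $d_{j+1}\le5d_j$ for $1\le j<I$.

Let $M$ be a power of $N$ chosen below. Set
$$g_0=\frac{M^2}{\sigma_0\rho_0},\qquad g_j=\frac{M^2}{N}e^{96(j-I)}\quad(1\le j\le I),\qquad b_j=\sqrt{g_j\sigma_j\rho_j}.$$
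The LP is
$$\min\ -2M\tilde x\quad\text{s.t.}\quad\sigma_jx_j=b_j\ \ (0\le j\le I),\quad\tfrac12x_{I+1}=0,\quad0\le\tilde x\le4MN,$$
with all $x_j$ free. Its solution has norm $\Theta(MN)$.

Let $z^k$ denote the iterates of plain PDHG from the origin. Then $\zeta_j=-x_j^*\lambda_j^k$ and $\tilde x=2M\min(k,2N)$. Since $\sum_{j\ge1}g_j\le2M^2/N$, we have, uniformly in $k$,
$$\mathrm{gap}(z^k)=4M^2(2N-k)^+-\sum_{j=0}^Ig_j\operatorname{Im}\lambda_j^k,\qquad\mathrm{res}(z^k)=(1+o(1))M\rho_0^k.\tag{3}$$
At iteration $mN$, with $m\ge2$, the slowest mode contributes no gap. Thus
$$|\mathrm{gap}(z^{mN})|=|\sin m\nu|\,H(m),\qquad H(m)=\sum_{j\ge1}g_je^{-d_jm}.$$
Write $E(m)=\mathrm{KKT}(z^{mN})$. The modes $j\ge1$ serve to make $E$ decay fast enough to forestall criterion (c).

**Decay of $E$.** Let $J=\lceil6/d_0\rceil=O(N)$ and $\Delta=\min(\lfloor m/2\rfloor,J)$. We claim that
$$E(m+\Delta)\le0.15E(m)\qquad(m\ge2).\tag{4}$$

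First, $H(m+\Delta)\le2e^{-6}H(m)$. This is immediate if $\Delta=J$. Otherwise $\Delta\ge m/3$, and each term with $d_jm\ge18$ shrinks by at least $e^{-6}$. Any other term has $j<I$ and $d_{j+1}m<90$, so it is at most $g_j\le e^{-6}g_{j+1}e^{-d_{j+1}m}$.

We now bound both the gap and the residual at $(m+\Delta)N$ by $0.1E(m)$.

- If $m\nu\le1$, then $\sin((m+\Delta)\nu)\le1.5\sin m\nu$, and the decay of $H$ bounds the gap.
- If $m\nu>1$, then $d_0m=\Omega(N)$. The gap is at most $M^2e^{-15d_0m}=o(Me^{-d_0m})=o(E(m))$.
- If $\Delta=J$, the residual shrinks by at least $(1+o(1))e^{-6}$.
- If $\Delta<J$, then $m\le2J$, so $E(m)\ge\nu g_1e^{-O(1)}\ge M^2N^{-C_1}$ for an absolute constant $C_1$. Choosing $M=N^{C_1+1}$ makes the residual $o(E(m))$.

This proves (4).

**The first $2N$ iterations.** Since $|\lambda_j^{k+1}-\lambda_j^k|\le\sigma_j$, the gap in (3) drops by at least $2.9M^2$ per step until $k=2N$. There it is $o(M^2)$ in absolute value. Residuals of iterates and averages are $O(M)$. Hence an average of two or more consecutive iterates has larger KKT error than the last of them, and all restarts in this period are to the current iterate. At $k=2N$, criterion (a) holds.

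**Later epochs.** Suppose an epoch starts at $z^{mN}$ with $m\ge2$. By (3), $E(m)=o(M^2)\rho_0^{mN}$. For $t\le\Delta N$ we have $\rho_0^t\ge e^{-7}$.

The number $\lambda_0^{mN}$ is real. By (1), the slowest mode therefore contributes at least
$$g_0\rho_0^{mN+t}\tan(\theta_0/2)=\Omega(M^2)\rho_0^{mN}$$
to the absolute gap of the average. The same bound holds for the current iterate unless $N$ divides $t$. The other modes contribute $o(M^2)\rho_0^{mN}$.

All these points have KKT error above $E(m)$. So (a) and (b) can select only a current iterate at a multiple of $N$. By (4), this happens by $t=\Delta N$. Until then $t/k\le1/3$, so (c) does not hold. By induction, every restart is to the current iterate.

By (1), every iterate and average at iteration $k$ has $|\zeta_0|\ge M\kappa\rho_0^k\tan(\theta_0/2)$. Its relative distance to $z^*$ is thus $\Omega(\rho_0^k/\kappa)$, which proves (i).

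**The NDG scheme.** In the definition of NDG, moving only the free coordinates gives a value at least $\Omega(1/\kappa)$ times their error. If $\tilde x$ is at distance $d$ from its upper bound, moving only $\tilde x$ gives $2M\min(r,d)/r$. This is $\Omega(d/N)$, because $r,d=O(MN)$. Proposition 2 applies with $\alpha=\Omega(1/\kappa)$ and proves (ii). ∎

## 4 The KKT restart on an open class of LPs

The instance of Theorem 1 is finely tuned. We now show that no tuning is needed, because the restarts find the zeros of the gap by themselves. Section 4.1 states the result, Section 4.2 reduces it to one mode, and Section 4.3 analyzes the basic scheme. Throughout, $K=1$.

### 4.1 Statement and examples

**Assumption 1.** The LP is in standard form, $X=\{x\ge0\}$, and has a unique nondegenerate primal-dual solution with basis matrix $B$. For a parameter $L$, the singular values $\sigma_1\le\sigma_2\le\cdots$ of $B$ and the first right singular vector satisfy
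$$\sigma_2\ge1/L,\qquad v_1\ge1/L\ \text{ entrywise},\qquad\|b\|,\|c_B\|\le L.$$

Put $\kappa=1/\sigma_1$ and $q=\tilde v_1^\top b$. From now on, $\theta,\rho,\lambda,a_t$ refer to the first mode.

We show below that every run converges, and so eventually follows the dynamics of Section 2.2. Call the run *regular* if $\zeta_1\ne0$ at that stage. Near $z^*$, the irregular initial points lie in an affine subspace of codimension two.

**Theorem 2.** *Fix $L$ and $\beta$. Under Assumption 1, the following holds for all sufficiently large $\kappa$, with constants depending only on $L$ and $\beta$.*

*(i) With NDG, every run of either scheme has cost $O(\kappa)$.*

*(ii) If $q\ge5$, every regular run of the basic scheme with the KKT error has cost $\Theta(\kappa^2/\log\kappa)$.*

*(iii) Let $q\ge1000$. Suppose the fractional part of $\pi/\theta$ lies in $[0.31,0.32]$, or criterion (b) is switched off. Then every regular run of the full scheme with the KKT error eventually coincides with plain PDHG, and has cost $(2+o(1))\kappa^2$.*

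**Remark.** The hypotheses hold on open sets of data. The arithmetic condition in (iii) can be met by reducing the step-size by a relative amount $O(1/\kappa)$. There is no conflict with [3], whose bound on epoch lengths is of order $\sqrt{1+R^2}/\alpha$, where $R$ bounds the iterates and $\alpha$ is the sharpness of the KKT error. Here $R\ge q\kappa$ and $\alpha=O(1/\kappa)$.

**Example 1.** For $\gamma$ near one, consider
$$\min\ 0\quad\text{s.t.}\quad\tfrac14(x_1-\gamma x_2)=\tfrac q{\sqrt2},\quad\tfrac14(x_2-\gamma x_1)=\tfrac q{\sqrt2},\quad x\ge0.\tag{5}$$
Here $\kappa=4/(1-\gamma)$, and the error at the origin lies entirely in the first mode. Since $|\xi_1|\le|\zeta_1|/\rho$, the projection never acts. The run from the origin is therefore regular.

**Example 2.** Consider a Markov decision process with $S\ge2$ states and discount factor $\gamma$. Its standard LP has a column $e_j-\gamma\Pr(\cdot\mid j,a)$ for each state $j$ and action $a$. Take the right-hand side $\omega\mathbf 1$ and a fixed admissible step-size $s$.

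Suppose that for all $\gamma$ near one the optimal policy is unique and its transition matrix $Q$ is irreducible. After normalization, $B=s(I-\gamma Q^\top)$. As $\gamma\to1$, $\sigma_2$ stays bounded below, $v_1$ approaches the normalized stationary distribution, and $\tilde v_1\to\mathbf 1/\sqrt S$. The identity $\mathbf 1^\top B=s(1-\gamma)\mathbf 1^\top$ gives $\kappa=\Theta(1/(1-\gamma))$.

There are finitely many policies, so Assumption 1 holds with one $L$, and $q\to s\omega\sqrt S$. When this limit exceeds $5$, the KKT error turns the basic scheme's $O(1/(1-\gamma))$ cost into one that is quadratic in the horizon, up to a logarithm.

### 4.2 Reduction to the slowest mode

Below, $C$ denotes constants that may change from line to line, and $o(1)$ refers to $\theta\to0$.

*Proof of Theorem 2(i).* Propositions 1 and 2 give convergence. By nondegeneracy, the nonbasic variables eventually vanish. The radius $r$ tends to zero, so $x_B$ and $y$ can move freely in the definition of NDG. Hence $\mu=\Omega(\sigma_1\|z-z^*\|)$, and Proposition 2 applies. ∎

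Runs driven by the KKT error also converge. Indeed, by Proposition 1, the averages of longer and longer epochs tend to $z^*$. So each epoch starting away from $z^*$ ends. If (c) holds infinitely often, the KKT error tends to zero along those restarts. Otherwise it eventually decays geometrically. In both cases a subsequence of restart points tends to $z^*$, and nonexpansiveness gives convergence.

We may thus work on the optimal basis, where
$$\mathrm{gap}=c_B^\top\Delta x-b^\top\Delta y,\qquad\mathrm{res}=\|(B\Delta x,[B^\top\Delta y]^+)\|,$$
with $\Delta x=x_B-x_B^*$ and $\Delta y=y-y^*$.

The first mode contributes $\operatorname{Im}(\chi\zeta_1)$ to the gap, for a complex constant $\chi$ with $|\chi|\le C$. Evaluating at $(\xi_1,\eta_1)=(0,1)$ shows that $|\chi|\ge q$. Put
$$w=\chi\zeta_1,\qquad\psi=\arg w,\qquad h=1.01/q,$$
and let $F$ be the Euclidean norm of the remaining modes. Then
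$$\mathrm{gap}=\operatorname{Im}w+O(F),\qquad|\mathrm{res}(z)-\mathrm{res}(z')|\le\frac{1+o(1)}q\,\theta|w-w'|+O(F+F').\tag{6}$$

**Lemma 2.** *Let $q\ge5$. In a regular run of either scheme with the KKT error, all sufficiently late epochs have length $O(\kappa^2)$ and do not trigger (c). Their iterates and averages satisfy $F\le\theta^4|w|$ and*
$$|\sin\psi|-\theta^2\le\mathrm{KKT}/|w|\le|\sin\psi|+h\theta.\tag{7}$$

*Proof.* Write $B^\top\Delta y=\sigma_1\eta_1v_1+f$ with $f\perp v_1$. Since $v_1^\top f^-=v_1^\top f^+$, we have $\|f\|\le(1+L)\|f^+\|$. Together with $\sigma_2\ge1/L$, this gives
$$F\le C(\mathrm{KKT}+\theta|w|).\tag{8}$$
Also $|\xi_1|\le\kappa\,\mathrm{KKT}$ and $q|\eta_1|\le\mathrm{KKT}+C|\xi_1|+CF$. It follows that
$$\mathrm{KKT}/C\le|w|+F\le C\kappa\,\mathrm{KKT}.\tag{9}$$
Averaging multiplies every mode by at most $2\kappa/t$. So epochs have length $O(\kappa^2)$, and (c) eventually never holds.

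It remains to show that $F/|w|\to0$. The other eigenvalues have modulus at most $\rho_*=\sqrt{1-L^{-2}}$. A restart to the current iterate multiplies $F/|w|$ by at most $(\rho_*/\rho)^t$. A restart to the average multiplies it by at most $\min(\rho_*,C/t)/|a_t|$.

Call an epoch *bad* if this bound exceeds $(1+\rho_*)/2$. By Lemma 1(i), a bad epoch ends at an average, with $t\theta>\pi$ and $|a_t|\le C/t$. Thus $|1-\lambda^t|\le C\theta$ and $1-\rho^t\ge\theta/C$. By (1), the epoch multiplies $F/|w|$ by at most $C$.

In a bad epoch, sufficient decay failed at step $t-1$, although all modes had shrunk by a factor $O(\theta)$. The starting point therefore had $\mathrm{KKT}\le C\theta(|w|+F)$. By (8) and (6), it had $F\le C\theta|w|$ and $\psi=O(\theta)$ modulo $\pi$. Formula (2) now gives $D_t\ge\theta/C$. So the end point satisfies
$$|\sin\psi'|=\frac{D_t}{|1-\lambda^t|}\ge\frac1C,\qquad F'\le C\theta|w'|,\qquad\mathrm{KKT}'\ge\frac{|w'|}C.$$

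During the first $t'$ steps of the next epoch, the KKT error of either candidate changes by $O(t'\theta)|w'|$. That epoch therefore has length $t'\ge1/(C\theta)$. Failure of sufficient decay at step $t'-1$ gives $|a_{t'-1}|\ge1/C$, and hence $|a_{t'}|\ge1/C$. Whichever candidate is chosen, $F/|w|$ is multiplied by $O(\theta)$.

Thus each bad epoch and its successor together contract the ratio, and $F/|w|\to0$ at restart points. Epoch lengths are bounded and $a_t\ne0$, so the same holds at all iterates and averages. Finally, (7) follows from (6). ∎

Combining (7), Lemma 1(ii) and (1) gives the key estimate. If a late epoch starts with $|w|=1$ and $|\psi|\le C_0\theta$ modulo $\pi$, then
$$\mathrm{KKT}(\bar z^t)\ge0.985\,\frac{\cot\theta}{t}(1-\rho^t)\ge0.49\,\theta\rho^t\qquad(t>t_0).\tag{10}$$

### 4.3 The basic scheme

*Proof of Theorem 2(ii).* Consider late epochs, each normalized to start with $|w|=1$. Put $C_0=20/\beta$ and $\psi_0=\beta/10$. We follow the starting phase modulo $\pi$ through three zones.

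**Just past a zero: $C_0\theta<\psi\le\psi_0$.** Let $t_1$ be the first integer with $t_1\theta\ge2\pi-4\psi$. Then $D_t>0$ for $t\le t_1$, and $D_{t_1}\le4.5\psi^2+\pi\theta$. By (2) and (7),
$$\mathrm{KKT}(\bar z^{t_1})\le\psi^2+2\theta\le\beta\psi/5,$$
so the epoch ends by step $t_1$.

While $\psi+t\theta\le\pi$, the average has imaginary part at least $(1-o(1))\sin\psi$. This holds term by term up to $\pi-\psi$, and afterwards because $D_t\ge1$. The epoch therefore ends with $\psi+t\theta\in(\pi,2\pi)$. By (2), the new phase is in $(-\pi/2,0)$ modulo $\pi$.

**Approaching a zero: $\psi=-\phi$ with $C_0\theta<\phi<\pi-\psi_0$.** Put $\tau=\beta\sin\phi\ge19\theta$. Let $t_1\ge1$ be the largest integer with $(t_1+1)\theta/2\le\phi-\tau/2$. Up to step $t_1$, the phase error in Lemma 1(i) is $O(\theta\phi)=o(\tau)$. Hence the phase of the average stays negative, and
$$\mathrm{KKT}(\bar z^{t_1})\le\tau/2+\theta+o(\tau)<\tau-\theta^2.$$
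The epoch thus ends without passing the zero. If its length is $t$, it advances the phase by at least $t\theta/3$.

Consecutive epochs of this kind have total length at most $3\pi/\theta$. By Lemma 1(i), together they reduce $|w|$ by only a constant factor. They lead to a phase in $[-C_0\theta,0)$.

**Near a zero: $\psi=p\theta$ with $|p|\le C_0$.** Call the epoch *short* if $t\le t_0$. For such $t$, the average has modulus $1-o(1)$ and phase $(p+(t+1)/2+o(1))\theta$. A short epoch ends in this zone and increases $p$ by at least $1-o(1)$. So after $O(1)$ short epochs comes one that is not short, and by Lemma 1(ii) it leaves the zone.

Suppose the zone was entered with $p<0$. We claim that short epochs preserve $p\le3/4$. If one ended at $p'>3/4$ with $t\ge2$, the preceding average would have had smaller KKT error, since $h\le0.202$. If $t=1$, then $|p|\le3/4$ and $p'\le(3/4+h)/2+o(1)<3/4$. Both cases are contradictory.

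Now consider the epoch that leaves the zone. If $|p|\le3/4$, its restart threshold is at most $(3/4+h)\theta/2\le0.476\theta$. If $p<-3/4$, some early average has phase within $(1/4+o(1))\theta$ of zero. That average did not cause a restart, so the threshold is below $0.453\theta$. In both cases (10) forces $0.49\rho^t\le0.476$, and therefore
$$t\ge0.05\kappa^2.$$

**Counting.** After the first exit from the third zone, split the run into cycles at successive exits. Each cycle has at most one epoch in the first zone, enters the third zone with $p<0$, and takes at least $0.05\kappa^2$ iterations.

By (1) and Lemma 2, every iterate and average of an epoch retains a fraction $\Omega(\theta)$ of its starting $|w|$. A whole cycle thus retains a fraction $\Omega(\theta^2)$. This proves that the cost is $\Omega(\kappa^2/\log\kappa)$.

For the upper bound, each epoch halves the KKT error. By (9), there are $O(\log(1/\epsilon))$ epochs as $\epsilon\to0$. An epoch longer than $\kappa^{3/2}$ multiplies all modes by at most $2\kappa^{-1/2}$. So only $O(\log(1/\epsilon)/\log\kappa)$ epochs are that long, and each has length $O(\kappa^2)$. The cost is $O(\kappa^2/\log\kappa+\kappa^{3/2})$. ∎

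Part (iii) is proved in Appendix A.

## 5 Conclusion

The KKT error and the normalized duality gap are not interchangeable as restart metrics. Because the duality gap can vanish far from the solution, restarting on the KKT error can return PDHG to its unaccelerated rate. This gives a reason to prefer metrics without that term, such as those of [1, 7, 9]. It remains open whether Theorem 2 extends to infrequent checks, and how adaptive step-sizes and primal weights affect the loss.

## Appendix A: The full scheme

*Proof of Theorem 2(iii).* We work in the late epochs of Lemma 2, with $C_0=3$ and $h<0.0011$. The *position* of a point is $p=\psi/\theta$ modulo $\pi/\theta$. Its *level* is $\ell=\mathrm{KKT}/(\theta|w|)$. For bounded $p$, (7) gives
$$|p|-o(1)\le\ell\le|p|+h.$$
Within an epoch, we measure KKT errors in units of $\theta|w|$ at its start. The current iterate has position $p+t$. For bounded $t$, the average has position $p+(t+1)/2+o(1)$.

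First assume that $\varphi:=\pi/\theta-\lfloor\pi/\theta\rfloor\in[0.31,0.32]$ and that (b) is on. At the $j$-th zero of the gap, the nearest iterate is at distance $\operatorname{dist}(p-j\varphi,\mathbb Z)$ from it. Increasing $j$ by three shifts the argument by $1-3\varphi\in[0.04,0.07]$ modulo one. Hence any $W=\lceil80\pi/\theta\rceil$ consecutive iterates of an epoch include one of level at most $0.037$. Note that $\rho^W=1-o(1)$.

**Step 1: from level at most $0.61$, the run is plain PDHG.** Averages with $2\le t\le t_0$ have position at least $0.88$ and cannot cause a restart. If $t\le W$, then $0.8\ell\le0.488<0.49\rho^t$. If $t>W$, failure of (a) in the preceding $W$ steps gives $0.8\ell<0.15\rho^t$. By (10), the epoch ends at the current iterate, whose level is at most $0.49$. The argument then repeats.

**Step 2: some restart point has level at most $0.61$ or position in $[-2.61,-0.6]$.** Suppose $\ell\ge2.6$, and write $p=-d$ with $0<d<\pi/\theta$. The iterate nearest to position zero has KKT error at most $0.502<0.2\ell$. The epoch ends by then, at a position in $[1-d,1/2]$. Repeating this, we reach a position in $[-2.61,1/2]$, which suffices.

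If $0.61<\ell<2.6$, criterion (a) holds within $W$ steps. A restart to the current iterate, or to an average with $t\le t_0$, multiplies the level by at most $0.8+o(1)$. Any other restart gives a level above $2.6$, by Lemma 1(ii). The claim follows.

**Step 3: from $p=-d$ with $0.6\le d\le2.61$, the run reaches level at most $0.61$.**

*Case 1: $d\ge1.26$.* Some early average has position within $1/4+o(1)$ of zero and satisfies (a). Until then, if the current iterate has position above $0.6$, the average has position in $[-0.51,0.26]$ and is preferred to it. So the new position lies in $[1-d,0.6]$. After at most two such epochs we are done, or $d<1.26$.

*Case 2: $0.84\le d<1.26$.* If $d\le1.24$, then $|1-d|+h<0.2d$, and the first iterate satisfies (a). Otherwise the first three candidates have positions $1-d$, $1.5-d$ and $2-d$, up to $o(1)$, and the third satisfies (b). We are done unless the new position is in $[0.73,0.761]$.

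*Case 3: $0.6\le d<0.84$.* At step $\lfloor\pi/\theta\rfloor+1$, the iterate has position $1-\varphi-d$. It satisfies (a), since $|1-\varphi-d|+h<0.2d$. A restart requires KKT error below $0.68$. By Lemma 1(i), the only other points that can qualify by then are the first iterate and the second average. We are done unless the latter is chosen, at a position in $[0.65,0.68]$.

It remains to treat $p\in[0.65,0.761]$. At step $t_1=2\lfloor\pi/\theta\rfloor$, the iterate has position $p-2\varphi\in[0.01,0.141]$. It satisfies (a), since $p-2\varphi+h<0.2p$, and by (10) it is the candidate. Any restart to the current iterate by then gives level at most $0.61$.

Suppose instead that the epoch ends at an average at step $t<t_1$. Lemma 1(i) gives $t\theta>3\pi/2$, and (10) shows that the criterion met is (b). The iterate at step $t-1$ has KKT error at least $1.8$. So (b) requires $\mathrm{KKT}(\bar z^t)>\mathrm{KKT}(\bar z^{t-1})$.

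Normalize $w=e^{ip\theta}$ and put $G_t=\operatorname{Im}(a_tw)$. By Lemma 1(ii), $G_t\ge0.49\theta$. Since $\operatorname{Im}(\lambda^tw)<0$, we have $G_{t-1}\ge(1+1/t)G_t$. By (6) and $F\le\theta^4$, the squared gap of the average falls at step $t$ by at least $0.4\theta^2/t$. Its squared residual changes by at most $5h^2\theta^2/t$. The KKT error thus decreases, a contradiction.

**Without criterion (b).** Now let $\varphi$ be arbitrary. Any $\lceil2\pi/\theta\rceil$ consecutive iterates include one of level at most $0.502$. An epoch longer than this therefore has $0.2\ell<0.503\rho^t$.

It follows that an epoch starting at $\ell<2.6$ ends at level at most $0.53$, unless it ends at an average with $t>t_0$. In that event the new level exceeds $2.6$. From level at least $2.6$, the first paragraph of Step 2 and Case 1 lead to level at most $1.3$.

For $\ell\le1.3$, no average with $t>t_0$ is selected. Indeed, writing $\rho^t=e^{-\tau}$, its KKT error is at least $0.49\rho^t(e^\tau-1)/\tau$ by (10). This exceeds $0.44$ if $\tau\le0.1$ and exceeds $0.51\rho^t$ otherwise, so it exceeds $0.2\ell$. From the next restart on, the level stays at most $0.53$, and averages with $2\le t\le t_0$ are excluded as in Step 1.

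In both settings the run is eventually plain PDHG with bounded epoch lengths. Its cost is $1/\ln(1/\rho)=(2+o(1))\kappa^2$. ∎

## Appendix B: The one-sided KKT error

The algorithm analyzed in [3, Appendix A] is the basic scheme with $\mathrm{gap}$ replaced by its positive part.

**Proposition 3.** *Fix $\beta\le1/2$ and let $\kappa$ be large. On the LP (5) with $q=1/(5\kappa^2)$, this algorithm started at the origin has cost $\Theta(\kappa^2/\log\kappa)$.*

**Remark.** In (5), $q$ only sets the units, which affect neither PDHG nor its NDG restarts. For $q=1/\kappa$, either version of the KKT error is comparable to $\|z-z^*\|/\kappa$ along the run, and the cost is $O(\kappa)$. A change of units alone can therefore remove the acceleration.

*Proof.* By Example 1, only the first mode is present. Put $w=-i\sigma_1e^{-i\theta}\zeta_1/\rho$ and $\psi=\arg w$. Then $\sigma_1\xi_1=-|w|\sin\psi$ and $\sigma_1\eta_1=-|w|\cos(\psi+\theta)$, so
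$$\frac{\mathrm{KKT}^2}{|w|^2}=\sin^2\psi+\big([-\cos(\psi+\theta)]^+\big)^2+\frac{\sigma_1^2}{25}\big([\cos(\psi+\theta)]^+\big)^2.$$
The lower bound in (7) always holds, and so does (9). The upper bound in (7) holds with $h=0.2$ when $|\psi|\le\pi/3$ modulo $2\pi$. Elsewhere $\mathrm{KKT}/|w|\in[0.8,1.1]$.

We repeat Section 4.3 with phases modulo $2\pi$. The second and third zones are handled as before.

In the first zone, $|a_t|\le0.7\theta$ at $t=\lfloor2\pi/\theta\rfloor$, so the epoch ends by then. As before, it ends with $\psi+t\theta>\pi$. The new phase $\psi+\pi/2+\arg(1-\lambda^t)$ then lies in $[\pi/2,\pi+\psi_0]$.

For the remaining phases $\psi\in(\psi_0,\pi+\psi_0]$, the restart threshold is at least $\tau=\beta\sin\psi_0$. Since $a_t$ is small when $t\theta$ is near $2\pi$, the epoch ends with $t\theta\le2\pi-\delta$ for a constant $\delta>0$. Lemma 1(i) thus applies. The phase of the average cannot reach $2\pi-\tau/4$, because it would first come within $O(\theta)$ of $2\pi-\tau/2$ and cause a restart. Each such epoch advances the phase by at least $t\theta/3$. So these epochs lead to the second zone while reducing $|w|$ by only a constant factor.

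The counting argument of Section 4.3 now gives both bounds. ∎
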